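# Singularities and non-uniqueness for boundary-controlled scalar Barenblatt equations in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a scalar Barenblatt equation $\varphi'=\nabla\cdot(L(x,\nabla\varphi)\nabla\varphi')$ on the unit disc, a smooth initial state, and a smooth boundary control, for which the gradient of the state becomes discontinuous in finite time and the state then has a continuum of continuations. All these solutions are classical except at one point of space-time. The matrix $L$ is specially constructed and anisotropic, but it is smooth, symmetric, uniformly positive definite, and independent of time. Neither phenomenon occurs in one space dimension. Along one of the solutions, the co-state equation of a suitable smooth cost has no solution.

## 1 Introduction

We study whether a smooth control determines a smooth state, or even a unique state, in a nonlinear equation of Barenblatt type [2]. Belbas [1] derives Hamiltonian equations for a large class of such equations, with memory, loads, and nonlinear dependence on the gradient. His derivation takes a sufficiently regular state for granted, and he notes that existence theorems are known only in particular cases, such as one space dimension. We show that there is a real obstruction in two dimensions. Regularity and uniqueness can both fail for a single equation with smooth, uniformly elliptic coefficients and smooth data, without sources, memory, or loads.

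The linear theory is classical [3]. Discontinuities and non-uniqueness occur in the one-dimensional model of [4], whose third-order coefficient degenerates at large gradients. For the related equations of viscoelasticity there are global results under Lipschitz and monotonicity assumptions on the stress [5], and local existence results for regular solutions [6]; see the survey [7]. We know of no earlier example of either failure for a scalar, non-degenerate Barenblatt equation of the form studied here. By contrast, scalar uniformly parabolic equations $\varphi'=\nabla\cdot a(\nabla\varphi)$ with smooth $a$ have unique solutions, smooth in the interior.

Three ideas are borrowed. Fitting coefficients to a prescribed singular solution goes back to De Giorgi [8], and was used for planar parabolic systems by Mooney [9]. The amplification of gradients by a coefficient depending on the polar angle is that of Meyers' example [10]. The passage from an unstable self-similar solution to non-uniqueness follows Jia and Šverák [11], Vishik [12], and Albritton, Brué and Colombo [13, 14]. The new ingredients are a scalar self-similar profile with injective gradient, and a change of the coefficient which preserves that profile but makes it unstable.

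## 2 The controlled Barenblatt equation

As in [1], $\varphi$ is the state, $p=\nabla\varphi$, a dash denotes the time derivative, and $w$ is the control on $\Gamma=\partial\Omega$. We consider

$$c\,\varphi'=\nabla\cdot\big(L(x,\nabla\varphi)\nabla\varphi'\big)\ \text{ in }(0,T)\times\Omega,\qquad \varphi=w\ \text{ on }(0,T)\times\Gamma,\qquad \varphi(0,\cdot)=\varphi_0. \tag{1}$$

The state is scalar. The case $c=1$ is the Barenblatt equation, and $c=0$ is its principal part.

A *weak solution* is a function in $H^1(0,T;H^1(\Omega))$ which takes the initial and boundary values and, for almost every $t$, satisfies the equation in $H^{-1}(\Omega)$.

The linearization of (1) at a solution $\bar\varphi$ is the form

$$\mathcal B(z,\psi)=\int_0^T\!\!\int_\Omega \Big[c\,z'\psi+\Big(L(x,\nabla\bar\varphi)\nabla z'+\big(D_pL(x,\nabla\bar\varphi)\nabla z\big)\nabla\bar\varphi'\Big)\cdot\nabla\psi\Big]dx\,dt .$$

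For the cost $J=\iint k(t,x)\varphi\,dx\,dt$, a *co-state* is a function $\psi\in L^2(0,T;H_0^1(\Omega))$ such that

$$\mathcal B(z,\psi)=\iint kz\,dx\,dt \tag{2}$$

for all $z\in C^1([0,T];C^2(\bar\Omega))$ with zero initial and boundary values. This expresses, in weak form, the stationarity of the Lagrangian with respect to the state.

## 3 Singularities, non-uniqueness, and the co-state

**Theorem 1.** *Let $\Omega$ be the unit disc. There exist*

- *$C^\infty$ maps $L_0,L_1$ from $\mathbb R^2$ to the symmetric positive definite $2\times2$ matrices, equal to $I$ outside a compact set,*
- *an initial state $\varphi_0\in C^\infty(\bar\Omega)$,*
- *a control $w=w_0+(t-1)^2w_1$ with $w_0,w_1\in C^\infty(\Gamma)$, and a time $T>1$,*

*such that, for $c\in\{0,1\}$ and $L(x,p)=L_0(p)+c|x|^2L_1(p)$, the following hold.*

*(a) Problem (1) has a weak solution $\bar\varphi$ which is $C^\infty$ on $([0,T]\times\bar\Omega)\setminus\{(1,0)\}$ and satisfies*

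$$|\nabla\bar\varphi|\le C,\qquad |\nabla\bar\varphi'|\le C\min\big(|x|^{-1/2},\,|t-1|^{-1}\big).$$

*Every weak solution equals $\bar\varphi$ for $t\le1$. The function $\bar\varphi(1,\cdot)$ is positively homogeneous of degree one and not linear, so its gradient is discontinuous at $0$.*

*(b) There are weak solutions $\bar\varphi+z_\alpha$, $\alpha\in[-1,1]$, with $z_\alpha\in C^1([0,T];C^2(\bar\Omega))$. They are pairwise distinct on every interval $[0,t]$ with $1<t\le T$.*

**Corollary 2.** *In Theorem 1 one can also arrange that the linearized equation at $\bar\varphi$ has a non-zero solution with zero data. For some smooth $k$, equation (2) at $\bar\varphi$ then has no solution.*

The following elementary facts show how little room there is for such an example.

**Proposition 3.** *Let $\Omega\subset\mathbb R^d$ be a bounded smooth domain. Let $L$ be smooth, bounded, uniformly positive definite, and uniformly Lipschitz in $p$. A weak solution of (1) is unique in each of these cases:*

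1. *$\nabla\varphi'\in L^1(0,T;L^\infty)$;*
2. *$d=1$, in which case $\nabla\varphi$ is also continuous if $\varphi_0\in C^1(\bar\Omega)$;*
3. *$L=D_pa$ for a smooth vector field $a(x,p)$.*

Thus dimension two is the lowest possible. The bound on $\nabla\bar\varphi'$ misses condition 1 only by a logarithmic divergence.

## 4 Proofs

### 4.1 Proof of Proposition 3

Let $\varphi+z$ be a second solution. Testing the difference of the equations with $z'$ gives

$$\|\nabla z'\|_{L^2}\le C\|\nabla\varphi'\|_{L^\infty}\|\nabla z\|_{L^2}.$$

Gronwall's inequality proves case 1.

If $d=1$, then $j=Lp'$ satisfies $j_x=c\varphi'$, so $j\in L^2(0,T;C(\bar\Omega))$ and case 1 applies. Continuity of $p$ follows from the ordinary differential equation $p'=j/L(x,p)$.

In case 3, the distribution $c\varphi-\nabla\cdot a(x,\nabla\varphi)$ is independent of time. Strong monotonicity of $a$ determines $\varphi(t,\cdot)$. ∎

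### 4.2 A self-similar solution

We use polar coordinates $(r,\theta)$ in the $y$-plane, the polar frame $e_r,e_\theta$, and $\rho=\log r$.

**Lemma 4.** *There are $U\in C^\infty(\mathbb R^2)$ and smooth symmetric positive definite matrix functions $M,L_1$ on $\mathbb R^2$, equal to $I$ outside a compact set, with the following properties. Put $P=\nabla U$ and $V=y\cdot\nabla U-U$.*

1. *$U=V=y_1y_2$ for $|y|\le4$. Also $M(p)=I$ and $L_1(p)=I/4$ for $|p|\le4$.*
2. *For some $r_1,k_0>0$ and smooth periodic $h,g$, we have $U=rh(\theta)-2k_0r^{1/2}g(\theta)$ when $r\ge r_1$. The function $rh(\theta)$ is not linear.*
3. *$P$ is injective.*
4. *$\nabla\cdot(M(P)\nabla V)=0$ and $\nabla\cdot(|y|^2L_1(P)\nabla V)=V$.*

*Proof. Step 1: the function $V$.* Choose a smooth non-increasing $\kappa(\rho)$, equal to $2$ for $r\le4$ and to $1/2$ for large $r$, with $\kappa_\rho+\kappa^2>0$. Define $G$ by $G_\rho=\kappa G$ and $G=r^2/2$ for $r\le4$. Then $G/r^2$ is non-increasing, and $G=k_0r^{1/2}$ for large $r$.

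On $[0,\pi/4]$, let $b$ be a smooth non-decreasing function equal to $0$ near $0$ and to $1$ near $\pi/4$. Set

$$g=(1-b)\sin(\theta/2)+b\,(\sin2\theta+k_1),$$

where $k_1>0$ is chosen so that $\int_0^{\pi/4}g=2$. Then $g_\theta>0$ on $[0,\pi/4)$, with a simple zero at $\pi/4$. Extend $g$ to be odd about $0$ and even about $\pi/4$.

Let $\chi_0$ be a smooth non-decreasing function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For large $N$ put

$$V=G(r)\big[\sin2\theta+\chi_0(\rho/N)\,(g(\theta)-\sin2\theta)\big].$$

The ratio $g/\sin2\theta$ lies between positive constants. Hence

$$V_\rho=(\kappa+O(1/N))V,\qquad V_{\rho\rho}=(\kappa_\rho+\kappa^2+O(1/N))V,$$

where the errors occur only for $N\le\rho\le2N$. So $V$, $V_\rho$ and $V_{\rho\rho}$ are positive in the open first quadrant.

*Step 2: the coefficients as functions of $y$.* On $0\le\theta\le\pi/4$ define

$$\beta_0=\frac1{V_\theta}\int_\theta^{\pi/4}V_{\rho\rho}\,d\theta,\qquad
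\beta_1=\frac1{V_\theta}\int_\theta^{\pi/4}\Big[\Big(\frac{V_\rho}{2\kappa}\Big)_\rho+\frac{V_\rho}{\kappa}-V\Big]d\theta .$$

The second integrand is $(\kappa/2+O(1/N))V$. Since $V_\theta$ has a simple zero at $\pi/4$, both $\beta_i$ are smooth and positive. By the symmetries of $V$, their even extensions across the multiples of $\pi/4$ are smooth. Put

$$\Lambda_0=e_r\otimes e_r+\beta_0\,e_\theta\otimes e_\theta,\qquad 
\Lambda_1=\frac1{2\kappa}e_r\otimes e_r+\beta_1\,e_\theta\otimes e_\theta .$$

The polar formula for the divergence gives

$$\nabla\cdot(\Lambda_0\nabla V)=0,\qquad \nabla\cdot(r^2\Lambda_1\nabla V)=V .$$

For $r\le4$ we have $\Lambda_0=I$ and $\Lambda_1=I/4$. For $r\ge r_1:=e^{2N}$, the two matrices coincide and depend only on $\theta$. There they equal $I$ near the coordinate axes, because for small $\theta$

$$\tfrac14\int_\theta^{\pi/4}g=\tfrac12\cos(\theta/2)=g_\theta .$$

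*Step 3: the function $U$.* Put

$$U=rA,\qquad A(r,\theta)=\int_0^rV(s,\theta)s^{-2}ds,\qquad h=A(\infty,\cdot).$$

Then $y\cdot\nabla U-U=V$, and $U$ has the stated forms for small and large $r$. In the polar frame,

$$r\,D^2U=\begin{pmatrix}V_r&V_\theta/r\\ V_\theta/r&H\end{pmatrix},\qquad H=A+A_{\theta\theta}+V/r .$$

Let $A_0(r)=\int_0^rG(s)s^{-2}ds$, so that $A_0\ge G/r$. In the first quadrant, the term $G\sin2\theta$ of $V$ contributes to $H$ the amount

$$(G/r-3A_0)\sin2\theta\le-2A_0\sin2\theta .$$

The other term contributes nothing for $\rho\le N$, and at most $Ce^{-N/2}\sin2\theta$ in absolute value elsewhere. For large $N$, therefore, $H\le-A_0\sin2\theta$.

It follows that $\det D^2U<0$ in the open quadrant. The same holds on the axes away from the origin, where $V_r=0$ and $V_\theta\ne0$. By symmetry and property 1 it holds everywhere. Letting $r\to\infty$ gives

$$h+h_{\theta\theta}<0\quad\text{on }(0,\pi/2).$$

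In particular $rh$ is not linear.

*Step 4: injectivity.* For $r\ge r_1$ and $s=r^{-1/2}$,

$$P=P_\infty(\theta)-k_0s\,(g\,e_r+2g_\theta e_\theta),\qquad P_\infty=he_r+h_\theta e_\theta,\qquad \partial_\theta P_\infty=(h+h_{\theta\theta})e_\theta . \tag{3}$$

So $P$ extends continuously to the closed disc obtained by adding a circle at infinity.

As $\theta$ runs from $0$ to $\pi/2$, the first component of $P_\infty$ increases strictly from $0$, and the second decreases strictly to $0$. Since $U$ is odd in each coordinate, the other three arcs are the reflections of this one into the other quadrants. Thus $P_\infty$ parametrizes a Jordan curve. Let $D$ be its interior.

The Jacobian of $P$ is negative. So the number of preimages of a point off the curve is the absolute value of its winding number: one inside and zero outside. No finite point maps onto the curve, because $P$ is open. Hence $P$ is a diffeomorphism onto $D$, and extends to a homeomorphism of the closed disc onto $\bar D$.

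*Step 5: the coefficients as functions of $p$.* The functions $\Lambda_i\circ P^{-1}$ are smooth in $D$. We check that they extend smoothly across each boundary point $P_\infty(\theta)$.

If $\theta\notin\frac\pi2\mathbb Z$, the map $(s,\theta)\mapsto P$ in (3) has Jacobian $-k_0g(h+h_{\theta\theta})\ne0$ at $s=0$. So $\theta$, and with it $\Lambda_i$, is locally a smooth function of $p$. Near the remaining four points, $\Lambda_i\circ P^{-1}=I$ by Step 2.

A partition of unity now gives positive definite extensions $M$ and $L_1$, equal to $I$ outside a compact set. ∎

For $\lambda>0$ write $y=x/\lambda$ and $\ell=\log\lambda$. A dot denotes $\partial/\partial\ell$ at fixed $x$. The function $\bar\varphi=\lambda U(x/\lambda)$ satisfies

$$\nabla\bar\varphi=P(y),\qquad \dot{\bar\varphi}=-\lambda V(y),\qquad \nabla\dot{\bar\varphi}=-\nabla V(y).$$

By Lemma 4,

$$c\,\dot{\bar\varphi}=\nabla\cdot\Big(\big[M(\nabla\bar\varphi)+c|x|^2L_1(\nabla\bar\varphi)\big]\nabla\dot{\bar\varphi}\Big). \tag{4}$$

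From now on we rotate the coordinates by $\pi/4$, so that $P=\nabla V=(y_1,-y_2)$ for $|y|\le4$. Put

$$e(p)=\frac{(-p_2,p_1)}{|p|},\qquad \eta(y)=\frac{(y_2,y_1)}{|y|}.$$

Then $e(P)=\eta$ for $0<|y|\le4$. We shall take

$$L_0=M+\sigma\,e\otimes e, \tag{5}$$

where $\sigma(p)>-1$ is smooth and supported in $1\le|p|\le2$.

Every such $L_0$ is positive definite, and (4) remains true with $L_0$ in place of $M$. Indeed, by injectivity, $\sigma(P(y))\neq0$ only if $1\le|y|\le2$, and there $\eta\cdot\nabla V=0$.

### 4.3 The linear operators

Identify a vector field $F$ on the plane with the polar components of $rF$, regarded as functions of $(\rho,\theta)\in\mathbb R\times S^1$. Let $X^k$, with norm $\|\cdot\|_k$, consist of the fields for which these components lie in $H^k(\mathbb R\times S^1)$. Then $X^0=L^2(\mathbb R^2)$, and $F\mapsto sF(s\,\cdot)$ is an isometry.

Write $X=X^4$ and $\|\cdot\|=\|\cdot\|_4$. Sobolev's inequality gives

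$$|\nabla^jF|\le Cr^{-1-j}\|F\|,\qquad 0\le j\le2. \tag{6}$$

Define

$$\Lambda=L_0(P),\qquad B\xi=-(DL_0(P)\xi)\nabla V,\qquad B_0\xi=-(DM(P)\xi)\nabla V .$$

These matrices, and $\Lambda_0,\Lambda_1$, have bounded $(\rho,\theta)$-derivatives of all orders. The matrices $B,B_0$ and their $(\rho,\theta)$-derivatives are $O(r^{-1/2})$ at infinity. Moreover $B_0=0$ for $r\le4$, and $B=0$ for $r\le1$. Differentiating $e(p)\cdot p=0$ shows that

$$\Lambda=\Lambda_0+\sigma(P)\,\eta\otimes\eta,\qquad B=B_0+\sigma(P)\,\eta\otimes\eta . \tag{7}$$

Let $\mathcal RF$ be the unique gradient field in $L^2(\mathbb R^2)$ such that

$$\nabla\cdot(\Lambda\,\mathcal RF+F)=0 .$$

Define $\mathcal R_0$ in the same way with $\Lambda_0$. On the cylinder these are uniformly elliptic equations in divergence form. If $\partial$ is a $(\rho,\theta)$-derivative of order $k\ge1$, difference quotients give

$$\|\partial\mathcal R_0F\|_0\le C_0\|\partial F\|_0+C_k\|F\|_{k-1}, \tag{8}$$

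with $C_0$ independent of $k$. The same argument applies to $\mathcal R$. Both operators are bounded on every $X^k$.

For $\operatorname{Re}\nu>0$, set

$$\mathcal I_\nu F(y)=\int_1^\infty s^{-\nu}F(sy)\,ds .$$

On the cylinder this is $\int_0^\infty e^{-\nu u}F(\rho+u,\theta)\,du$. It commutes with derivatives and has norm at most $1/\operatorname{Re}\nu$. It represents integration in $\ell$: the integral from $-\infty$ of $\lambda^{\nu-1}F(x/\lambda)$ is $\lambda^{\nu-1}(\mathcal I_\nu F)(x/\lambda)$.

### 4.4 An unstable mode

**Lemma 5.** *There are $\mu\ge4$, a function $\sigma$ as in (5), and $0\ne\xi\in X$, such that $\xi=\mathcal RB\mathcal I_\mu\xi$.*

*Proof.* We prescribe an additional flux $n\eta$ and compute the response. We then choose $\sigma$ so that the response produces exactly that flux.

*Step 1: the response.* Fix $\mu\ge4$ so large that $\mathcal R_0B_0\mathcal I_\mu$ has norm at most $1/2$ on $X$, and $C_0\|B_0\|_\infty/\mu\le1/2$. Write $\mathcal I=\mathcal I_\mu$.

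For smooth $n\ge0$ supported in $1\le|y|\le2$, iteration solves

$$\xi=\mathcal R_0(B_0\mathcal I\xi+n\eta). \tag{9}$$

By (8) and induction on $k$, the iterates are bounded in every $X^k$. So $\xi$ is smooth away from the origin. Put

$$\Theta=\eta\cdot(\xi+\mathcal I\xi).$$

We shall find $n\not\equiv0$ such that

$$n+\Theta<0\quad\text{on }\operatorname{supp}n. \tag{10}$$

Let $E=\frac1{2\pi}\log|y|$ and $\xi_0=-\nabla\nabla\cdot(E*(n\eta))$. The remainder $\xi_1=\xi-\xi_0$ satisfies

$$\xi_1=\mathcal R_0\big(B_0\mathcal I\xi_1+B_0\mathcal I\xi_0+(\Lambda_0-I)\xi_0\big).$$

The last two terms in parentheses vanish for $r\le4$. For $r\ge4$, they and their $(\rho,\theta)$-derivatives are bounded by $C\|n\|_{L^1}r^{-2}$. Hence $\|\xi_1\|\le C\|n\|_{L^1}$.

Set $j=\xi_0+n\eta$, and let $\mathcal I$ act on scalar functions by the same integral in $s$. Since $\eta$ is constant along rays, (6) gives

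$$n+\Theta\le \eta\cdot j+\mathcal I(\eta\cdot j)-\mathcal In+C_*\qquad(1\le|y|\le2) \tag{11}$$

whenever $\|n\|_{L^1}\le2$. The constant $C_*$ is independent of $n$.

*Step 2: two thin layers.* Take $0<\tau\le1/4$ and smooth non-negative functions $a_1,a_2,b_1,b_2$, each of integral one, such that

- $a_1$ is supported in $[1,1+\tau]$, and $a_2$ in $[1+2\tau,1+3\tau]$;
- $b_1$ is supported in $[-1,1]$;
- $b_2$ is supported in $[-3,3]$ and is positive on $[-2,2]$.

For $0<m\le1$ and small $\delta$, put

$$n=n_1+mn_2,\qquad n_i=\delta^{-1}a_i(y_1)\,b_i(y_2/\delta).$$

Correspondingly $j=j^{(1)}+mj^{(2)}$. Since $E$ is the fundamental solution of the Laplacian,

$$j^{(i)}=\Big(n_i\eta_1-E_{11}*(n_i\eta_1)-E_{12}*(n_i\eta_2),\ \ E_{11}*(n_i\eta_2)-E_{12}*(n_i\eta_1)\Big),$$

where subscripts on $E$ denote derivatives.

The Fourier transforms in $y_1$ of $E_{11}$ and $E_{12}$ have modulus $\frac12|k|e^{-|k||y_2|}$. Therefore

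$$|E_{11}*f|+|E_{12}*f|\le C\int\|f(\cdot,y_2)\|_{H^2(\mathbb R)}\,dy_2 .$$

Also $\eta_1=O(\delta)$ on $\operatorname{supp}n$. It follows that $|j^{(i)}|\le C_\tau$ everywhere, uniformly in $\delta$.

Let $y\in\operatorname{supp}n_2$ and $s\ge1$. As $\delta\to0$, uniformly in $y$ and $s$,

$$(\eta\cdot j^{(1)})(sy)=-\frac1{2\pi}\int\frac{a_1(u)}{(sy_1-u)^2}\,du+o(1).$$

The main term is negative, and is at most $-1/(18\pi\tau^2)$ when $s=1$. By (11),

$$n+\Theta\le-\frac1{18\pi\tau^2}+2mC_\tau+C_*+o(1)\quad\text{on }\operatorname{supp}n_2 .$$

Fix first $\tau$ and then $m$ so that the right side is negative for all small $\delta$.

If $y\in\operatorname{supp}n_1$, the outward ray through $y$ crosses the second layer within $|y_2|\le2\delta$. Thus $\mathcal In_2(y)\ge k_2/\delta$, with $k_2>0$ independent of $\delta$. By (11),

$$n+\Theta\le4C_\tau+C_*-mk_2/\delta\quad\text{on }\operatorname{supp}n_1 .$$

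For small $\delta$, this proves (10).

*Step 3: the coefficient.* Define $\sigma(P(y))=n(y)/\Theta(y)$ on $\operatorname{supp}n$, and $\sigma=0$ elsewhere. By (10), $\Theta$ does not vanish near $\operatorname{supp}n$. So $\sigma$ is smooth, and $-1<\sigma\le0$.

Since $n=\sigma(P)\Theta$, equations (7) and (9) give

$$\nabla\cdot(\Lambda\xi+B\mathcal I\xi)=0 .$$

Finally, $\xi\ne0$ by (10). ∎

This fixes $L_0$. The field $f=B\mathcal I_\mu\xi$ is non-zero and solves $f=\mathcal K_\mu f$, where

$$\mathcal K_\nu=B\mathcal I_\nu\mathcal R .$$

### 4.5 The most unstable mode

**Lemma 6.** *There are $\nu_*\in\mathbb C$ with $\gamma:=\operatorname{Re}\nu_*\ge4$, and a non-zero complex field $f_*\in X$, such that $f_*=\mathcal K_{\nu_*}f_*$. On every line $\operatorname{Re}\nu=\gamma+\varepsilon$ with $\varepsilon>0$, the operators $I-\mathcal K_\nu$ have uniformly bounded inverses on $X$.*

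*Proof.* We first work on $X^0$, with $\operatorname{Re}\nu\ge1$. Let $\omega(\rho)>0$ be smooth, non-decreasing, constant near each end of $\mathbb R$, and equal to $e^{k\rho}$ on $[0,R+1]$. Write

$$\omega\mathcal K_\nu\omega^{-1}=S_\nu(\mathcal R+\mathcal C),\qquad S_\nu=\omega B\mathcal I_\nu\omega^{-1},\qquad \mathcal C=\omega\mathcal R\omega^{-1}-\mathcal R .$$

The kernel of $\omega\mathcal I_\nu\omega^{-1}$ is bounded by $e^{-u}$ everywhere, and by $e^{-u-k\min(u,1)}$ for $0\le\rho\le R$. Since $B=0$ for $\rho\le0$ and $B=O(e^{-\rho/2})$,

$$\|S_\nu\|_{X^0\to X^0}\le C(k^{-1}+e^{-R/2}).$$

Fix $k$ and $R$ so that $S_\nu\mathcal R$ has norm at most $1/2$.

The operator $\mathcal C$ is compact. To see this, let $\nabla v=\mathcal R(\omega^{-1}F)$, where $v$ has mean zero on an annulus containing $\operatorname{supp}\nabla\omega$. Then $\omega\nabla v=\nabla(\omega v)-v\nabla\omega$, and

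$$\nabla\cdot\big(\Lambda\nabla(\omega v)+F\big)=\nabla\omega\cdot(\Lambda\nabla v+\omega^{-1}F)+\nabla\cdot(v\Lambda\nabla\omega).$$

Suppose $F\rightharpoonup0$ in $L^2$. Then $v\nabla\omega\to0$ in $L^2$ by Rellich's theorem. The first term on the right has fixed compact support and integral zero, and it converges weakly to zero in $L^2$. So it tends to zero in $\dot H^{-1}$. The energy estimate gives $\mathcal CF\to0$.

The Fourier multiplier of $\mathcal I_\nu$ shows that $\mathcal I_\nu\to0$ strongly as $|\nu|\to\infty$. Hence $S_\nu\mathcal C\to0$ in norm, and $I-\mathcal K_\nu$ has a uniformly bounded inverse for large $|\nu|$.

By the analytic Fredholm theorem [15, Theorem VI.14], $(I-\mathcal K_\nu)^{-1}$ is meromorphic in $\operatorname{Re}\nu>1$. It has finitely many poles in $\operatorname{Re}\nu\ge2$, and $\mu$ is one of them. Let $\nu_*$ be a pole of largest real part.

It remains to pass from $X^0$ to $X$. Conjugating $\mathcal K_\nu$ by a translation of the cylinder only translates $\Lambda$ and $B$. The conjugated operator therefore depends smoothly on the translation, in operator norm and uniformly in $\nu$. The same holds for $(I-\mathcal K_\nu)^{-1}$ on any set of $\nu$ where it is uniformly bounded on $X^0$. Differentiating with respect to the translation shows that it is then uniformly bounded on $X$.

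By Cauchy's formula, the leading Laurent coefficient at $\nu_*$ maps $X$ into $X$. It is non-zero on the dense subspace $X$, and its range lies in $\ker(I-\mathcal K_{\nu_*})$. This gives $f_*$. ∎

### 4.6 Nonlinear perturbations on the disc

**Lemma 7.** *There is $\ell_0<0$ such that*

$$c\dot\varphi=\nabla\cdot\big(L(x,\nabla\varphi)\nabla\dot\varphi\big)\quad\text{in }(-\infty,\ell_0]\times\Omega \tag{12}$$

*has solutions $\bar\varphi+z_\alpha$, $\alpha\in[-1,1]$, with $z_\alpha=0$ on $\Gamma$. Each $z_\alpha$ is $C^1$ in $\ell$ with values in $C^2(\bar\Omega)$, and*

$$\|z_\alpha\|_{C^2}+\|\dot z_\alpha\|_{C^2}\le C\lambda^{\gamma-2}.$$

*The $z_\alpha$ are pairwise distinct on every half-line $\ell\le\ell_1\le\ell_0$.*

*Proof.* A superscript $\lambda$ means that coefficients are evaluated at $y=x/\lambda$.

*Step 1: the linear evolution on the plane.* For fields $F(\ell,x)$ define

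$$(\mathcal KF)(\ell)=B^\lambda\int_{-\infty}^\ell\mathcal R^{\tilde\lambda}F(\tilde\ell)\,d\tilde\ell,\qquad \tilde\lambda=e^{\tilde\ell}.$$

For an $\varepsilon>0$ fixed in Step 2, let $\mathcal H$ be the Hilbert space with norm

$$\|F\|_{\mathcal H}^2=\int_{\mathbb R}\lambda^{-2(\gamma+\varepsilon)}\|F(\ell)\|^2d\ell .$$

Make the isometric substitution $f(\ell,y)=\lambda F(\ell,\lambda y)$ and take the two-sided Laplace transform in $\ell$. This turns $\mathcal K$ into multiplication by $\mathcal K_\nu$ on $\operatorname{Re}\nu=\gamma+\varepsilon$. By Lemma 6 and Plancherel's theorem, $I-\mathcal K$ is invertible on $\mathcal H$.

Take $f_*$ real if $\nu_*$ is real, and put

$$F_*=\operatorname{Re}\big(\lambda^{\nu_*-1}f_*(x/\lambda)\big).$$

Then $F_*=\mathcal KF_*$. The function $\lambda^{-\gamma}\|F_*(\ell)\|$ is periodic or constant, and not identically zero. So $F_*$ has infinite $\mathcal H$-norm on every half-line $\ell\le\ell_1$.

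*Step 2: comparison with the disc.* For $F\in X$ and $\lambda\le1$, let $v\in H^1_0(\Omega)$ solve

$$cv=\nabla\cdot\big(L(x,P)\nabla v+F\big). \tag{13}$$

Let $\mathcal S^\lambda F$ be $\nabla v$, extended across $\Gamma$ by a fixed linear extension operator, with support in $|x|\le2$. The energy estimate, together with local elliptic estimates on the cylinder and at $\Gamma$, gives $\|\mathcal S^\lambda F\|\le C\|F\|$ uniformly in $\lambda$.

We claim that, for some $\varepsilon\in(0,1/8]$,

$$\|B^\lambda(\mathcal S^{\tilde\lambda}-\mathcal R^{\tilde\lambda})F\|\le C\lambda^{2\varepsilon}\|F\|\qquad(0<\tilde\lambda\le\lambda\le1/4). \tag{14}$$

Normalize $\|F\|=1$. In $\Omega$ we have $(\mathcal S^{\tilde\lambda}-\mathcal R^{\tilde\lambda})F=\nabla u$, where

$$\nabla\cdot(\Lambda^{\tilde\lambda}\nabla u)=cv-c\,\nabla\cdot(|x|^2\Lambda_1^{\tilde\lambda}\nabla v).$$

We use Meyers' estimate [10]. For some $q>2$ depending only on the ellipticity constants of $A$, a solution of $\nabla\cdot(A\nabla u)=f+\nabla\cdot Z$ in the unit disc satisfies

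$$\|\nabla u\|_{L^q(|x|<1/2)}\le C\big(\|\nabla u\|_{L^2}+\|f\|_{L^2}+\|Z\|_{L^q}\big).$$

Here $v$ is bounded in $L^2$, and $|x|^2\nabla v$ is bounded by (6). Hence

$$\|\nabla u\|_{L^2(|x|<\delta)}\le C\delta^{1-2/q}\qquad(\delta\le1/2).$$

On the cylinder, the right side of the equation for $u$ has $H^3$-norm $O(\delta)$ on $\{|x|<\delta\}$. Interior estimates therefore bound the $X$-norm of $\nabla u$ on $\{|x|<\delta/2\}$ by $C\delta^{1-2/q}$.

Outside that set, $B^\lambda$ and its $(\rho,\theta)$-derivatives are $O((\lambda/\delta)^{1/2})$. Taking $\delta=\sqrt\lambda$ proves (14).

*Step 3: the fixed point.* Given $F$, put

$$\xi(\ell)=\mathcal S^\lambda F(\ell),\qquad \zeta(\ell)=\int_{-\infty}^\ell\xi .$$

Let $\chi(y)$ be a smooth cutoff with values in $[0,1]$, equal to $0$ for $|y|\le1/8$ and to $1$ for $|y|\ge1/4$. We solve

$$F=\mathcal N(F):=\big[L(x,P+\chi\zeta)-L(x,P)\big](\xi-\nabla V)\qquad(\ell\le\ell_0). \tag{15}$$

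Since $D_pL(x,P)=0$ for $|y|\le1$, the linear part of $\mathcal N$ is $-(D_pL(x,P)\zeta)\nabla V$. Write it as $\mathcal KF+\mathcal EF$, and let $\mathcal Q(F)$ be the remainder. Thus

$$\mathcal EF=B^\lambda\int_{-\infty}^\ell(\mathcal S^{\tilde\lambda}-\mathcal R^{\tilde\lambda})F\,d\tilde\ell-c|x|^2\big(DL_1(P)\zeta\big)\nabla V .$$

On $|x|\le2$, the factor $|x|^2\nabla V(x/\lambda)$ and its $(\rho,\theta)$-derivatives are $O(\lambda^{1/2})$. Together with (14), this gives

$$\|\mathcal EF(\ell)\|\le C\lambda^{2\varepsilon}\int_{-\infty}^\ell\|F\|. \tag{16}$$

The polar components of $\chi\zeta$ have $H^4(\mathbb R\times S^1)$-norm at most $C\|\zeta\|/\lambda$. That space is an algebra, stable under smooth composition. Hence $\mathcal Q(0)=0$, and if $\|\zeta\|,\|\tilde\zeta\|\le\lambda$, then

$$\|\mathcal Q(F)-\mathcal Q(\tilde F)\|\le\frac C\lambda\Big[\big(\|\zeta\|+\|\tilde\zeta\|+\|\xi\|\big)\|\zeta-\tilde\zeta\|+\|\tilde\zeta\|\,\|\xi-\tilde\xi\|\Big]. \tag{17}$$

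We look for $F=\alpha F_*+F_1$ with $\|F_1\|_{\mathcal H}\le1$, where

$$F_1=(I-\mathcal K)^{-1}\Big[\mathbf 1_{\ell\le\ell_0}\,(\mathcal E+\mathcal Q)(\alpha F_*+F_1)\Big]. \tag{18}$$

The Cauchy–Schwarz inequality gives

$$\int_{-\infty}^\ell\|F_1\|\le\lambda^{\gamma+\varepsilon}\|F_1\|_{\mathcal H},$$

and likewise for differences. In particular $\|\zeta\|\le C\lambda^\gamma$.

Put $\lambda_0=e^{\ell_0}$. On the unit ball of $\mathcal H$, the $\mathcal E$-term in (18) has norm and Lipschitz constant $O(\lambda_0^\varepsilon)$, by (16). For the $\mathcal Q$-term both are $O(\lambda_0^{\gamma-1-\varepsilon})$, by (17). So for small $\lambda_0$, uniformly in $|\alpha|\le1$, the right side of (18) is a contraction of that ball. Its fixed point solves (15).

*Step 4: removal of the cutoff, and regularity.* Equation (15) gives

$$\|F(\ell)\|\le C\lambda^\gamma+C\lambda^{\gamma-1}\|F(\ell)\| .$$

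Thus $\|F(\ell)\|\le C\lambda^\gamma$ for almost every $\ell\le\ell_0$, if $\lambda_0$ is small.

Let $v(\ell)$ solve (13), and put $z_\alpha=\int_{-\infty}^\ell v$. We have

$$|\nabla^jv|\le C\lambda^{\gamma-j}\quad\text{in }\Omega,\qquad j=1,2,3 .$$

For $|x|\ge\lambda/16$, this follows from (6). For $|x|<\lambda/8$ we have $F=0$ and $L(x,P)=(1+c|x|^2/4)I$. There it follows, on the smaller disc, from rescaled interior estimates and $\|v\|_{H^1}\le C\lambda^\gamma$.

In particular $|\nabla z_\alpha|\le1/2$ if $\lambda_0$ is small. Since $L$ is independent of $p$ for $|p|\le1$, the cutoff in (15) has no effect in $\Omega$. Adding (13) to the equation for $\bar\varphi$ yields (12).

Regarded as a linear elliptic problem for $v$, equation (12) has coefficients and data continuous in $\ell$. So $v$ is continuous with values in $H_0^1$. By the $C^3$ bound it is continuous with values in $C^2$.

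Finally, suppose $z_\alpha=z_{\tilde\alpha}$ for $\ell\le\ell_1$. By (15), the corresponding fields $F$ agree there. Then $(\alpha-\tilde\alpha)F_*$ has finite $\mathcal H$-norm on that half-line, so $\alpha=\tilde\alpha$. ∎

### 4.7 Proofs of Theorem 1 and Corollary 2

Put $\lambda(t)=(t-1)^4/r_1$ and $\bar\varphi(t,x)=\lambda U(x/\lambda)$. By Lemma 4,

$$\bar\varphi(t,x)=|x|h(\theta)-2k_0r_1^{-1/2}(t-1)^2|x|^{1/2}g(\theta)\qquad\text{for }|x|\ge(t-1)^4 .$$

This formula defines $\bar\varphi$ at $t=1$ and shows that it is smooth away from $(1,0)$. For $0\le t\le2$ it gives boundary values $w$ of the required form. Take $\varphi_0=\bar\varphi(0,\cdot)$.

The stated bounds follow from

$$\nabla\bar\varphi=P,\qquad \nabla\bar\varphi'=-\frac4{t-1}\nabla V,\qquad |\nabla V|\le C\min(1,|y|^{-1/2}).$$

Multiplying (12) by $\lambda'/\lambda$ gives (1) for $t\ne1$. So $\bar\varphi$ is a weak solution. Proposition 3 gives uniqueness on $[0,t]$ for each $t<1$, and continuity in $H^1$ extends it to $t=1$. This proves (a).

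Choose $T\in(1,2]$ with $\lambda(T)\le e^{\ell_0}$ for both values of $c$. Let $z_\alpha$ be zero for $t\le1$, and be given by Lemma 7 for $t>1$. Then

$$\|z_\alpha'\|_{C^2}\le C(t-1)^{4(\gamma-2)-1}\to0\qquad\text{as }t\downarrow1 .$$

Hence $z_\alpha\in C^1([0,T];C^2(\bar\Omega))$, and (b) follows.

For the corollary, repeat Steps 3 and 4 of Lemma 7 with $\alpha=1$ and $\mathcal Q$ omitted, decreasing $T$ if necessary. This gives a non-zero $z\in C^1([0,T];C^2(\bar\Omega))$, with zero data, such that $\mathcal B(z,\psi)=0$ for every $\psi\in L^2(0,T;H_0^1)$. If $k$ is smooth and $\iint kz\ne0$, then (2) cannot hold. ∎

## 5 Modelling considerations

The constitutive law in [1] is $\mathbf J=-K\nabla\varphi-L\nabla\varphi'$. Equation (1) has $K=0$, so the singularity is produced by the Barenblatt term itself, which is usually regarded as a regularization.

There are also examples with a positive definite Fourier term. If $\varphi$ solves (1) with $c=1$, then $\tilde\varphi=e^{-t}\varphi$ solves

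$$\tilde\varphi'=\nabla\cdot\big(\tilde L\nabla\tilde\varphi+\tilde L\nabla\tilde\varphi'\big)-\tilde\varphi,\qquad \tilde L=L(x,e^t\nabla\tilde\varphi).$$

The conical singularity and the continuum of solutions carry over to this equation. They also carry over to $\Omega\times\mathbb T^{d-2}$ for any $d>2$: extend $L$ by an identity block and keep the solutions independent of the new variables.

The coefficient of Theorem 1 was designed for the purpose. We make no claim about isotropic laws, laws close to a constant matrix, or generic data. Corollary 2 concerns the solvability of the co-state equation along an admissible trajectory, which we do not claim is optimal.

## 6 Conclusions

In two space dimensions, smoothness and uniform ellipticity do not make the control-to-state relation of a scalar Barenblatt equation single-valued, and they do not keep the gradient of the state continuous. A Hamiltonian theory for a class as wide as that of [1] must therefore either impose further conditions, such as those of Proposition 3, or treat control–state pairs with possibly singular states.
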